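\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stretched-Exponential Lower Bounds for PAC Learning\\ Bias-Free ReLU Networks with Bounded Weights\\ and Negligible Noise}
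\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a linear combination of $k$ bias-free ReLUs, of total weight at most one, under the Gaussian distribution on $\R^d$. Positive combinations can be learned in polynomial time. For arbitrary signs, the known lower bounds either use biases or apply only to correlational algorithms, and other algorithms are known to beat the correlational bound, running in time $\poly(d)\exp(\poly(k/\eps))$. We show that a running time of this form is necessary. Under subexponential hardness of Learning with Errors (LWE), every algorithm needs time $\exp(k^{\Omega(1)})$. This holds already for error $\eps=k^{-0.01}$, and for noise-free labels reported to $k^{0.99}$ bits. Standard LWE rules out polynomial time, and for general Statistical Query (SQ) algorithms the bound is unconditional. We also prove an SQ lower bound of $d^{\Omega(k^{1/3})}$ for noisy labels and error $1/d$. It holds at every width from a constant up to $d^{\Omega(1)}$, for networks that depend on only three directions. Hence no SQ algorithm has complexity $F(k)\,\poly(d/\eps)$, whatever the function $F$.
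\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

One-hidden-layer ReLU networks with Gaussian inputs are a basic test of whether neural networks can be learned efficiently with no assumption on their weight matrix. Most algorithmic work on this question concerns the following class.

\begin{definition}[Bias-free networks of bounded weight]
Let $f(x)=\sum_{i=1}^k\alpha_i\max\{0,\ip{w_i}{x}\}$, where the $w_i\in\R^d$ are unit vectors. We call $k$ the \emph{width} and $\sum_i|\alpha_i|$ the \emph{weight}. The class $\cC_k$ consists of these functions with weight at most $1$, and $\cC_k^+$ is the subclass with all $\alpha_i\ge0$.
\end{definition}

Diakonikolas, Kane, Kontonis and Zarifis~\cite{DKKZ20} proposed that the signs of the coefficients decide whether learning is tractable. They gave an algorithm for $\cC_k^+$, and a lower bound of $d^{\Omega(k)}$ for $\cC_k$ against algorithms that use only correlations $\E[y\,Q(x)]$. The positive half of this picture is now complete: $\cC_k^+$ is learnable in time $\poly(d,k,1/\eps)$~\cite{Zhe26,DDWZ26}.

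The negative half was called into question almost at once. Chen, Klivans and Meka~\cite{CKM21} learned $\cC_k$ in time $\poly(d)\exp(\poly(k/\eps))$, which beats the correlational bound when $d$ is large. Their algorithm exploits homogeneity. A bias-free network is large only where the relevant projection of $x$ is large, so the size of the label gives away the relevant subspace. They singled out the existence of a fully polynomial algorithm as a major open question.

Networks \emph{with} biases are known to be hard~\cite{SVWX17,LZZ24}, because they can compute a periodic function of a hidden direction. A function in $\cC_k$ is linear along every ray, so it cannot do this. Nor can one simply use an input coordinate as the bias. That coordinate is small with inverse polynomial probability, and on such examples the periodic pattern is too short to hide anything. So it remained possible that homogeneity makes all of $\cC_k$ easy.

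\subsection{Our Results}

We show that $\cC_k$ is hard for general algorithms, in the following model.

\begin{definition}[PAC learning]
The learner receives independent examples $(x,y)$, where $x\sim\cN(0,I_d)$ and $y=f(x)+\zeta$ for an unknown $f\in\cC_k$ and independent noise $\zeta\sim\cN(0,\sigma^2)$. It learns to error $\eps$ if, with probability at least $2/3$, it outputs a hypothesis $h$ with $\E[(f(x)-h(x))^2]\le\eps^2$. The hypothesis may be any circuit, possibly randomized.
\end{definition}

\begin{theorem}[Main result]\label{thm:main}
For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. Consider learning $\cC_k$ in dimension $d\ge k^\eta$, to error $\eps=k^{-\eta}$, with noise $\sigma=2^{-k^{1-\eta}}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Under the LWE assumption, no algorithm runs in time $\poly(k)$.
\item Under the subexponential LWE assumption, every algorithm needs time $2^{k^c}$.
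\item Unconditionally, every SQ algorithm needs $2^{k^c}$ queries or a query of tolerance below $2^{-k^c}$.
\end{enumerate}
The same conclusions hold if there is no noise and the label is $f(x)$ rounded to $\lceil k^{1-\eta}\rceil$ binary places.
\end{theorem}

The algorithm of~\cite{Zhe26} tolerates additive noise. So part (a), with $d=k$, separates $\cC_k^+$ from $\cC_k$ for all polynomial-time algorithms. For $d=\poly(k)$ the correlational algorithm of~\cite{DK24} solves the noisy problem in time $\exp(O(k\log k))$, so under the assumption in (b) the complexity is $\exp(k^{\Theta(1)})$. Part (b) also shows that width $(\log d)^{O(1)}$ is enough to rule out time $\poly(d)$. Although the label noise is nearly exponentially small, we use only LWE with a polynomial modulus.

Our second result concerns narrow networks. For constant $k$ and $\eps$, the algorithm of~\cite{CKM21} runs in a fixed polynomial time. One might hope for a noise-tolerant version that is also polynomial in $1/\eps$. We rule this out in the SQ model.

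\begin{theorem}[SQ lower bound at every width]\label{thm:sq}
There are constants $c,k_0>0$ such that the following holds whenever $k_0\le k\le d^c$. Every SQ algorithm that learns $\cC_k$ to error $\eps=1/d$, with noise $\sigma=d^{-1/2}$, needs $2^{d^c}$ queries or a query of tolerance below $d^{-ck^{1/3}}$. The hard networks depend on a three-dimensional projection of the input.
\end{theorem}

Thus the conclusion of~\cite{DKKZ20} that every width $k=\omega(1)$ is hard extends to unrestricted queries, at inverse polynomial error. Both theorems remain true for any larger $\sigma$, since noise can be added to the labels.

Two limitations should be stated. Our exponents $k^c$ and $k^{1/3}$ do not match the exponent $k$ of~\cite{DK24}. We also do not treat noise-free labels of unlimited precision.

\subsection{Our Techniques}

\paragraph{The starting point.}
The hard instance of~\cite{DKKZ20} is a function on a hidden plane that changes sign under rotation by $\pi/L$. This symmetry hides the angle of the projection $t\in\R^2$ from polynomials of degree below $L$. It does not hide the length of $t$. We keep the symmetry, and take the size of the label from a public coordinate $z$ instead. Ideally the target would be $z\,S(t)$, where $S$ is a step function of the angle of $t$. This is a limit of bias-free networks, because $(|r+wz|-|r-wz|)/(2w)\to z\,\sgn(r)$ as $w\to0$.

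The weight grows like $1/w$, however. With polynomial weight each jump of $S$ becomes a ramp of inverse polynomial width. A short $t$ is more likely to land on a ramp than a long one, so the plane can again be found in polynomial time.

\paragraph{Cancelling the effect of the ramps.}
Our main step is a planar function $G$ for which this effect vanishes to order $m$, in each of the first $m$ moments of the label, with weight only $\poly(m,L)$. The effect splits into a part carried by infinite strips and a part of compact support. A small ridge function parallel to a jump of $S$ controls the first part. A small ridge function that crosses a jump at a very shallow angle controls the second. Brouwer's theorem then makes the moments of both parts vanish exactly. This way of solving moment equations is borrowed from the construction of spherical designs in~\cite{BRV13}. Theorem~\ref{thm:sq} follows by hiding the plane as in~\cite{DKS17,DKKZ20}.

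\paragraph{From moments to lattices.}
Our networks are not periodic, so an LWE sample does not determine a label. We draw the label first and the input second. When the signal is small compared with the noise, the properties of $G$ make the law of the input given the label a \emph{mixture} of Gaussians modulated by high-frequency cosines. Each component can be sampled from LWE by the methods of~\cite{BRST21,GVV22}.

\paragraph{Removing the noise.}
That reduction needs noise larger than the signal, but it does not use the noise up. It shows that a small copy of our network can be replaced by fresh randomness without the learner noticing. After polynomially many replacements, the fresh randomness amounts to twice as much noise as before. This covers copies that are twice as large, and we repeat. With $B$ rounds, noise $2^{-B}$ suffices.

\subsection{Related Work}

For $\cC_k^+$, the algorithm of~\cite{DKKZ20} was improved in~\cite{DK20,DK25} before the polynomial-time algorithms of~\cite{Zhe26,DDWZ26}. Liu and Yan~\cite{LY27} allow a constant number of negative coefficients, given exact labels. For $\cC_k$, polynomial time at constant width was obtained in~\cite{CDG23}, and improved to $(d/\eps)^{O(k^2)}$~\cite{CN24} and $(dk/\eps)^{O(k)}$~\cite{DK24}. The result of~\cite{CKM21} was extended in~\cite{DIKR25} to all homogeneous Lipschitz functions of a few directions.

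The lower bounds of~\cite{DKKZ20,GGJKK20} apply to bias-free networks but only to correlational queries. The closest result for general algorithms is that of Li, Zadik and Zampetakis~\cite{LZZ24}, which builds on~\cite{SZB21}. Their networks have biases, and at noise level $\sigma$ they assume that lattice problems are hard to approximate within a factor $\poly(d/\sigma)$. Noise-free hardness is known for deeper networks with biases~\cite{DV21,CGKM22}. Huang and Juba~\cite{HJ26} remove the bias from hardness results for halfspaces in the agnostic model, where the labels need not come from the class.

\section{Preliminaries}

\noindent\textbf{Notation.}
We write $\gamma_d$ for the standard Gaussian density on $\R^d$, and $\|f\|_2$ for the norm in $L_2(\gamma_d)$. Let $\clip(r)=(|r+1|-|r-1|)/2$, the point of $[-1,1]$ nearest to $r$. The Fourier transform is $\widehat\Psi(\xi)=\int\Psi(u)e^{-i\ip{\xi}{u}}du$. The Hermite polynomials satisfy
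\begin{equation}\label{eq:hermite}
\gamma_1(y-r)=\gamma_1(y)\sum_{\ell\ge0}\frac{\mathrm{He}_\ell(y)\,r^\ell}{\ell!},
\qquad
\sum_{\ell\ge0}\frac{|\mathrm{He}_\ell(y)|\,|r|^\ell}{\ell!}\le e^{|yr|+r^2/2},
\end{equation}
and $\|\mathrm{He}_\ell\|_2=\sqrt{\ell!}$. When a parameter $n$ is present, two distributions are \emph{close} if their total variation distance is $2^{-\Omega(n)}$.

\medskip\noindent\textbf{Models of computation.}
An SQ algorithm~\cite{Kea98} chooses queries $Q:\R^d\times\R\to[-1,1]$ and receives $\E[Q(x,y)]$ up to an additive tolerance $\tau$. In the cryptographic statements, time means circuit size. We describe samplers over the reals. As usual they are run at polynomial precision, and their real constants are supplied as advice.

\begin{definition}[LWE]
Let $2n<q\le\poly(n)$, and let the error $e$ be a symmetric integer random variable with $\E\cos(2\pi e/q)\ge1/2$. For example, $e$ may be a discrete Gaussian of standard deviation at most $q/10$. For a uniform secret $s\in\{\pm1\}^n$, an LWE sample is $(a,\ip{a}{s}+e \bmod q)$ with $a$ uniform in $\Z_q^n$. The problem is \emph{$T$-hard} if no circuit of size $T$ distinguishes such samples from uniform ones with advantage $1/T$.

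The \emph{LWE assumption} says that, for some such $q$ and $e$, the problem is $T(n)$-hard for every polynomial $T$ and all large $n$. The \emph{subexponential LWE assumption} says the same with $T=2^{n^{c_0}}$ for some $c_0\in(0,1)$.
\end{definition}

The LWE assumption in this form follows from the usual one with uniform secrets~\cite{BLP13,Mic18}, and hence from the worst-case quantum hardness of approximating lattice problems within polynomial factors~\cite{Reg09}.

\medskip\noindent\textbf{Testing and learning.}
Let $\cD_f$ be the law of $(x,f(x)+\zeta)$. A \emph{null distribution of level $\eps$} is the law $\cD_0$ of $(x,Y+\zeta)$, where $x$ is Gaussian, $\zeta$ is independent of $(x,Y)$, and
\[
|Y|\le\|x\|,\qquad \E[Y\mid x]=0,\qquad \E[Y^2]\ge5\eps^2 .
\]
Write $\Delta_f(Q)=|\E_{\cD_f}Q-\E_{\cD_0}Q|$. The following routine fact is proved in Appendix~\ref{app}.

\begin{fact}\label{fact:test}
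Let $d$ be large, $\sigma\le1$, $\eps\ge d^{-O(1)}$ and $\tau\le\eps^2/(2d^2)$. Let $\cD_0$ be a null distribution of level $\eps$. Let $f\in\cC_k$ be random, with $\pr[\Delta_f(Q)>\tau]\le\beta\le1/100$ for every query $Q$. Then an SQ learner with error $\eps$ and tolerance $\tau$ needs $\Omega(1/\beta)$ queries. Moreover, a learner with error $\eps$ and time $T$ yields a circuit of size $\poly(T,d)$ that distinguishes examples of $\cD_f$ from examples of $\cD_0$ with advantage $1/2$.
\end{fact}

\section{The Planar Construction}\label{sec:planar}

Let $m\ge4$, let $L\ge3$ be odd, and set $K=20(m+1)$. Let $v_i=-\cos\frac{(2i-1)\pi}{2K}$ for $1\le i\le K$ be the Chebyshev nodes. They are at distance at least $K^{-2}$ from each other and from $\pm1$. Let $V$ be uniform on these nodes, and put $\mu_\ell=\E[V^\ell]$. Then $V$ is symmetric and $\mu_2=1/2$.

We construct a function whose first $m$ moments are those of $V$ when measured against any slowly varying radial weight.

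\begin{theorem}\label{thm:planar}
There is a function $G:\R^2\to[-1,1]$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $G(u)=\sum_jc_j\,\clip(\ip{a_j}{u}+b_j)$, with $O(Lm^2)$ terms and $|c_j|,\|a_j\|,|b_j|\le\poly(m,L)$.
\item Rotating $u$ by $\pi/L$ changes the sign of $G(u)$. In particular, $G$ is odd.
\item For every radial Schwartz function $\Psi$ and every $1\le\ell\le m$,
\[
\Big|\int(G^\ell-\mu_\ell)\Psi\Big|\le\frac{M(\Psi)}{m!},
\qquad\text{where } M(\Psi)=\int|\widehat\Psi(\xi)|\,\|\xi\|^m\,d\xi .
\]
\end{enumerate}
\end{theorem}

The proof uses a small parameter $\delta=1/\poly(m,L)$, which is chosen last, and $w=\delta^2$. In this section $O^*(\cdot)$ hides a factor $\poly(m,L)$ that does not depend on $\delta$. We need one property of the nodes.

\begin{fact}\label{fact:nodes}
Let $p\ne0$ be a real polynomial of degree at most $m+1$. On some interval $[v_j,v_{j+2}]$, the sign of $p$ is constant and $|p|\ge\frac12\max_{[-1,1]}|p|$.
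\end{fact}
\begin{proof}
By Bernstein's inequality, $|p(-\cos\theta)|$ stays above half its maximum on a subinterval of $[0,\pi]$ of length $1/(2m+2)>3\pi/K$. Such an interval contains three consecutive points $(2i-1)\pi/(2K)$.
\end{proof}

For $1<j<K$, let $\chi_j$ be the hat function of height one with knots $(1+v_{j-1})/2$, $(1+v_j)/2$ and $(1+v_{j+1})/2$. For a polynomial $p$, let $\Pi p$ be the odd function that equals $\sum_j(\int_0^1p\chi_j)\,\chi_j$ on $[0,\infty)$. It is piecewise linear with $O(m)$ pieces, and it is supported in $[-1,1]$. Each hat has area at least $1/(2K^2)$. So if $\deg p\le m+1$, Fact~\ref{fact:nodes} gives
\begin{equation}\label{eq:coercive}
\int_0^1p\cdot\Pi p=\sum_j\Big(\int_0^1p\chi_j\Big)^2\ge\frac{\max_{[0,1]}p^2}{16K^4}.
\end{equation}

\paragraph{The step function.}
Let $N=KL$. For $i\in\Z/2N\Z$, let $e_i$ be the unit vector at angle $\pi i/N$, and let $n_i$ be $e_i$ rotated by $\pi/2$. Put $S_i=v_i$ for $1\le i\le K$, and extend this by $S_{i+K}=-S_i$. Let $S(u)=S_i$ on the sector between $e_{i-1}$ and $e_i$. On every circle about the origin, $S$ has the law of $V$. With $D_i=S_{i+1}-S_i$, we have almost everywhere
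\[
S(u)=\sum_{i=1}^N\frac{D_i}{2}\,\sgn\ip{n_i}{u}.
\]
Indeed, both sides are odd, because $L$ is odd, and they have the same jumps.

\paragraph{A family of candidates.}
Let $\cV$ be the space of real polynomials $\Theta(y,r)$ that have degree at most $m$ in each variable, are even in $y$, and vanish at $y=0$. Give $\cV$ the maximum norm on $[-1,1]\times[0,1]$, and write $\Theta'=\partial_y\Theta$. If $\|\Theta\|\le1$, Markov's inequality for polynomials bounds its derivatives of order at most two by $O^*(1)$ on this rectangle.

Our candidates are indexed by pairs $(\Theta_1,\Theta_2)\in\cV^2$ with $\max(\|\Theta_1\|,\|\Theta_2\|)\le1$. Define
\[
p_i(r)=\begin{cases}
\Theta_1'(S_{i+1},r)-\Theta_1'(S_i,r), & i\text{ odd},\\[3pt]
\int_0^r\big(\Theta_2'(S_{i+1},x)-\Theta_2'(S_i,x)\big)\,dx, & i\text{ even},
\end{cases}
\qquad\psi_i=\delta\,\Pi p_i .
\]
For odd $i$ let $(\tilde e_i,\tilde n_i)=(e_i,n_i)$. For even $i$ let $(\tilde e_i,\tilde n_i)$ be $(e_i,n_i)$ rotated counterclockwise by $\arctan w$. The candidate is
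\begin{equation}\label{eq:G}
G(u)=\sum_{i=1}^N\frac{D_i}{2}\,\clip\Big(\frac{\ip{n_i}{u}}{w}\Big)+\sum_{i=1}^N\psi_i\big(\ip{\tilde n_i}{u}\big).
\end{equation}

Every candidate satisfies (i), since $\psi_i$ is a combination of one clip for each of its linear pieces. Next, $K$ is even and $\Theta'$ is odd in $y$, so $D_{i+K}=-D_i$ and $\psi_{i+K}=-\psi_i$. Hence each summand of~\eqref{eq:G} depends only on $i\bmod N$, and (ii) holds.

To see that $|G|\le1$, let $Z$ be the projection to $\R^2$ of a uniform point on the unit sphere of $\R^3$. Each $\ip{n_i}{Z}$ is uniform on $[-1,1]$. So the first sum in~\eqref{eq:G} equals $\E\,S(u+wZ)$, whose absolute value is at most $1-K^{-2}$. The second sum is $O^*(\delta)$.

It remains to choose $(\Theta_1,\Theta_2)$ so that (iii) holds after a dilation.

\paragraph{Splitting the error.}
Far from the origin, $G$ differs from $S$ only on disjoint half-strips. Let
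\[
g_i(r)=\frac{S_i+S_{i+1}}{2}+\frac{D_i}{2}\,\clip(r/w),
\qquad
g_i^0(r)=\frac{S_i+S_{i+1}}{2}+\frac{D_i}{2}\,\sgn(r).
\]
We record a half-strip as a tuple $(e,n,g,g^0)$, consisting of its axis, its normal, and the profiles of $G$ and $S$ across it. For each $i\in\Z/2N\Z$, the list $\mathcal H$ contains
\begin{align*}
&(e_i,\,n_i,\,g_i+\psi_i,\,g_i^0) &&\text{if $i$ is odd},\\
&(e_i,\,n_i,\,g_i,\,g_i^0)\ \text{ and }\ (\tilde e_i,\,\tilde n_i,\,S_{i+1}+\psi_i,\,S_{i+1}) &&\text{if $i$ is even}.
\end{align*}
For a function $\phi:[-1,1]\to\R$, define
\begin{align*}
E_\phi(r)&=\sum_{\mathcal H}\big(\phi(g(r))-\phi(g^0(r))\big),\\
C_\phi(u)&=\phi(G(u))-\phi(S(u))-\sum_{\mathcal H}\mathbf 1[\ip{e}{u}>0]\,\big(\phi(g(\ip{n}{u}))-\phi(g^0(\ip{n}{u}))\big).
\end{align*}
Both are linear in $\phi$ and bounded by $O^*(\max|\phi|)$. The function $E_\phi$ is supported in $[-1,1]$. The next lemma describes $C_\phi$. For even $i$ we use the coordinates $\tau=\ip{\tilde e_i}{u}$ and $r=\ip{\tilde n_i}{u}$, and we let $\mathcal T_i$ be the long thin triangle $\{\tau>0,\ -1<r<-w\tau\}$.

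\begin{lemma}\label{lem:split}
The function $C_\phi$ is supported in the disc of radius $\rho=1/w+3$. Outside a fixed set of area $O^*(1)$, the triangles $\mathcal T_i$ are disjoint, $C_\phi$ vanishes off their union, and on $\mathcal T_i$
\begin{equation}\label{eq:triangle}
C_\phi(u)=\big[\phi(S_i+\psi_i(r))-\phi(S_i)\big]-\big[\phi(S_{i+1}+\psi_i(r))-\phi(S_{i+1})\big].
\end{equation}
\end{lemma}
\begin{proof}
Put the disc $\|u\|\le2N$ in the exceptional set. Let $\|u\|>2N$, and let $e_i$ be nearest to $u$ in angle. For $j\not\equiv i\pmod N$, both $|\ip{n_j}{u}|$ and $|\ip{\tilde n_j}{u}|$ are at least $2N\sin(\pi/(2N)-w)>1$. Therefore
\[
G(u)=g_i(\ip{n_i}{u})+\psi_i(\ip{\tilde n_i}{u}),\qquad S(u)=g_i^0(\ip{n_i}{u}),
\]
and only half-strips of index $i$ contribute to $C_\phi(u)$. If $i$ is odd, this gives $C_\phi(u)=0$.

Let $i$ be even. If $|r|\ge1$ then $\psi_i(r)=0$, and again $C_\phi(u)=0$. Suppose $|r|<1$, and note that $\ip{n_i}{u}=(r+w\tau)/\sqrt{1+w^2}$. There are three cases. If $\ip{n_i}{u}>w$, then $g_i=g_i^0=S_{i+1}$ at this point, and $C_\phi(u)=0$. If $\ip{n_i}{u}<-w$, then $u\in\mathcal T_i$ and $g_i=g_i^0=S_i$, which gives~\eqref{eq:triangle}. The remaining points lie in a parallelogram of area at most $8$, which we add to the exceptional set. In the last two cases $\tau\le1/w+2$, so $\|u\|\le\rho$.
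\end{proof}

The key lemma makes the moments of both parts vanish exactly.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
If $\delta=1/\poly(m,L)$ is small enough, some candidate satisfies
\[
\int E_\phi(r)\,|r|^j\,dr=0\qquad\text{and}\qquad\int C_\phi(u)\,\|u\|^j\,du=0
\]
for all $0\le j\le m$ and all $\phi(y)=y^\ell$ with $\ell$ even and $2\le\ell\le m$.
\end{lemma}
\begin{proof}
Each candidate defines two linear functionals on $\cV$:
\[
\Phi_1(\Theta)=\int_{-1}^1E_{\Theta(\cdot,|r|)}(r)\,dr,
\qquad
\Phi_2(\Theta)=w\int_{\|u\|\le\rho}C_{\Theta(\cdot,\|u\|/\rho)}(u)\,du .
\]
They depend continuously on the index $(\Theta_1,\Theta_2)$. We must find an index at which both are zero. We begin by evaluating them on the index itself.

In $\Phi_1(\Theta_1)$, the range $|r|\le w$ contributes $O^*(\delta^2)$. Outside this range $g_i=g_i^0$. Expand to first order in $\psi_i=O^*(\delta)$, and pair each $r>0$ with $-r$, using that $\psi_i$ is odd. A half-strip of odd index contributes
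\[
\big(\Theta_1'(S_{i+1},r)-\Theta_1'(S_i,r)\big)\psi_i(r)+O^*(\delta^2).
\]
For a tilted half-strip the two first-order terms cancel. Hence
\[
\Phi_1(\Theta_1)=\sum_{i\text{ odd}}\int_0^1p_i\psi_i+O^*(\delta^2).
\]

In $\Phi_2(\Theta_2)$, the exceptional set of Lemma~\ref{lem:split} contributes $O^*(w)=O^*(\delta^2)$. On $\mathcal T_i$, substitute $x=w\tau$ and replace $r$ by $-r$. The triangle becomes $\{0<x<r<1\}$, with $w\,du=dx\,dr$ and $\|u\|/\rho=x+O(w)$. The right side of~\eqref{eq:triangle} becomes
\[
\big(\Theta_2'(S_{i+1},x)-\Theta_2'(S_i,x)\big)\psi_i(r)+O^*(\delta^2).
\]
Integrating over $x$ first gives $\Phi_2(\Theta_2)=\sum_{i\text{ even}}\int_0^1p_i\psi_i+O^*(\delta^2)$. Together,
\begin{equation}\label{eq:pairing}
\Phi_1(\Theta_1)+\Phi_2(\Theta_2)=\delta\sum_i\int_0^1p_i\cdot\Pi p_i+O^*(\delta^2).
\end{equation}

We claim that this is positive when $\max(\|\Theta_1\|,\|\Theta_2\|)=1$. Let $\Theta\in\cV$ have norm one. Both $\Theta$ and $\Theta'$ vanish at $y=0$, so $\max_y|\partial_y^2\Theta(y,r_0)|\ge2$ for some $r_0\in[0,1]$. Apply Fact~\ref{fact:nodes} to $\partial_y^2\Theta(\cdot,r_0)$. We get two consecutive indices $i$, one of each parity, with
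\[
|\Theta'(v_{i+1},r_0)-\Theta'(v_i,r_0)|\ge K^{-2}.
\]
If $\|\Theta_1\|=1$, some odd $i$ therefore has $\max_{[0,1]}|p_i|\ge K^{-2}$. If $\|\Theta_2\|=1$, some even $i$ has $\max_{[0,1]}|dp_i/dr|\ge K^{-2}$, and Markov's inequality gives $\max_{[0,1]}|p_i|\ge K^{-4}$. By~\eqref{eq:coercive}, the right side of~\eqref{eq:pairing} is at least $\delta K^{-12}/16-O^*(\delta^2)$ in both cases. This is positive for a suitable $\delta=1/\poly(m,L)$.

Finally, fix an inner product on $\cV^2$, and use it to regard $(\Phi_1,\Phi_2)$ as a vector $\Phi(\boldsymbol\Theta)\in\cV^2$, where $\boldsymbol\Theta=(\Theta_1,\Theta_2)$. Suppose that $\Phi$ has no zero on the unit ball of the maximum norm. Then $\boldsymbol\Theta\mapsto-\Phi(\boldsymbol\Theta)/\|\Phi(\boldsymbol\Theta)\|$ maps this ball continuously to its boundary. By Brouwer's theorem it has a fixed point. That point lies on the boundary and satisfies $\ip{\Phi(\boldsymbol\Theta)}{\boldsymbol\Theta}<0$, which contradicts the claim.
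\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Take the candidate from Lemma~\ref{lem:cancel}. For odd $\ell$ the integral in (iii) is zero, because $G$ is odd and $\mu_\ell=0$. Let $\ell$ be even, let $\phi(y)=y^\ell$, and let $\Psi_1(r)=\int\Psi(r,\tau)\,d\tau$. Since $\Psi$ is radial, $\int S^\ell\Psi=\mu_\ell\int\Psi$. The definition of $C_\phi$ then gives
\[
\int(G^\ell-\mu_\ell)\Psi=\frac12\int_{-1}^1E_\phi(r)\,\Psi_1(|r|)\,dr+\int_{\|u\|\le\rho}C_\phi(u)\,\Psi(\|u\|,0)\,du .
\]
We have $\widehat{\Psi_1}(\omega)=\widehat\Psi(\omega,0)$, and $\widehat\Psi$ is radial. Fourier inversion and polar coordinates give $|\Psi_1^{(m+1)}|\le M(\Psi)$ and $|\partial_1^m\Psi|\le M(\Psi)$.

By Lemma~\ref{lem:cancel}, we may subtract from $\Psi_1$ its Taylor polynomial of degree $m$ at zero, and from $\Psi(\cdot,0)$ its Taylor polynomial of degree $m-1$. What remains is $O^*(\rho^{m+2})M(\Psi)/m!$. This is at most $R^{m+2}M(\Psi)/m!$ for some $R=\poly(m,L)$.

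Now replace $G(u)$ by $G(Ru)$. This preserves (i) and (ii). In (iii) it amounts to replacing $\Psi(u)$ by $R^{-2}\Psi(u/R)$, which divides $M(\Psi)$ by $R^{m+2}$.
\end{proof}

The rest of the paper uses $G$ through property (i) and the following corollary.

\begin{corollary}\label{cor:planar}
Let $L>m$ and $1\le\ell\le m$. In (b) and (c), $t\sim\cN(0,I_2)$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $\Lambda\ge1$, the function $F_\Lambda(z,t)=z\,G(\Lambda t/|z|)$ agrees for $z\ne0$ with a bias-free network on $\R^3$ of width $O(Lm^2)$ and weight $\Lambda\,\poly(m,L)$.
\item If $\kappa\ge1$ and $H$ is a normalized product Hermite polynomial of degree at most $m$, then $|\E[(G(\kappa t)^\ell-\mu_\ell)H(t)]|\le7(2/\kappa)^m$.
\item If $\kappa\ge2$ and $11\|u_0\|^2\le L\kappa^2$, then $|\E[G(u_0+\kappa t)^\ell]-\mu_\ell|\le6\cdot2^{-m}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Since $G$ is odd, $F_\Lambda(z,t)=|z|\,G(\Lambda t/z)$. Now use
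\[
|z|\,\clip(r/z+b)=\tfrac12\big(|r+(b+1)z|-|r+(b-1)z|\big),
\]
and write each absolute value as a sum of two ReLUs.

For (b) and (c) we must bound $\int(G^\ell-\mu_\ell)\Psi$ for a non-radial $\Psi$. By (ii), we may replace $\Psi$ by its average $\Psi_L$ over rotations by multiples of $2\pi/L$. Let $\Psi_\infty$ be its average over all rotations, so that $M(\Psi_\infty)\le M(\Psi)$. The two averages agree on polynomials of degree below $L$. As in~\cite{DKKZ20}, this is seen from the monomials $(u_1+iu_2)^a(u_1-iu_2)^b$, which survive the first average only if $L$ divides $a-b$. We also use $\E\|t\|^{2m}=2^mm!$.

(b) Here $\Psi(u)=\kappa^{-2}(H\gamma_2)(u/\kappa)$, so $\Psi_L=\Psi_\infty$. Also $|\widehat\Psi(\xi)|\le\|\kappa\xi\|^{\deg H}e^{-\|\kappa\xi\|^2/2}$, which gives $M(\Psi)\le2\pi\kappa^{-m-2}2^mm!$. Apply (iii).

(c) Here $\Psi$ is the density of $\cN(u_0,\kappa^2I)$. We have $M(\Psi)=2\pi\kappa^{-m-2}\E\|t\|^m\le2\cdot2^{-m}m!$, since $m\ge4$. Let $A=\|u_0\|/\kappa$. After rescaling by $\kappa$, the density is $\gamma_2(u)e^{-A^2/2}\sum_j\ip{u_0/\kappa}{u}^j/j!$. Only the terms with $j\ge L$ contribute to $\Psi_L-\Psi_\infty$. Since $\E|t_1|^j\le\sqrt{j!}$,
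\[
\int|\Psi_L-\Psi_\infty|\le2\sum_{j\ge L}\frac{A^j}{\sqrt{j!}}\le2\sum_{j\ge L}\Big(\frac{eA^2}{j}\Big)^{j/2}\le4\cdot2^{-L}.
\]
Both averages have integral one and $|G|\le1$, so (iii) applied to $\Psi_\infty$ finishes the proof.
\end{proof}

\section{Statistical Query Lower Bound at Every Width}

We hide the plane in $\R^{d-1}$ and use the following correlation bound.

\begin{lemma}[{\cite[Lemma 4.6]{DKKZ20}}]\label{lem:corr}
Let $g\in L_2(\gamma_2)$ be orthogonal to all polynomials of degree at most $m$. Let $U,U'\in\R^{2\times(d-1)}$ have orthonormal rows. Then $|\E[g(Ux)g(U'x)]|\le\|UU'^{\top}\|^{m+1}\|g\|_2^2$.
\end{lemma}

The statement in~\cite{DKKZ20} has no absolute value, but its proof gives this form. The degree-$j$ parts have correlation $\ip{R_j}{(UU'^{\top})^{\otimes j}R_j}$, where $R_j$ is the $j$th Hermite tensor of $g$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Take $L=2m+1$ and $m=\Theta(k^{1/3})$, so that the network in Corollary~\ref{cor:planar}(a) has width at most $k$. For suitable $k_0$ and $c$, we have $m\ge50$ and $d$ is large. A random choice and a union bound give a set $\mathcal U$ of at least $2^{d^{1/3}}$ matrices in $\R^{2\times(d-1)}$ with orthonormal rows, such that $\|UU'^{\top}\|\le2d^{-1/4}$ for $U\ne U'$. Write the input as $(z,x)\in\R\times\R^{d-1}$, and set
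\[
f_U(z,x)=\frac4d\,F_{\sqrt d}(z,Ux).
\]
Its weight is $\poly(m)/\sqrt d\le1$, so $f_U\in\cC_k$. Let $\cD_0$ be the null distribution with $Y=4zV/d$, where $V$ is independent of the input. It has level $1/d$.

Fix a query $Q$ and a value $0<|z|\le d^{1/10}$. Put $\kappa=\sqrt d/|z|\ge d^{2/5}$ and $\lambda=4z/(d\sigma)$, so that $|\lambda|\le4d^{-2/5}$. Let
\[
g_\ell(t)=G(\kappa t)^\ell-\mu_\ell,
\qquad
Q_\ell(x)=\frac1{\ell!}\,\E_{y\sim\cN(0,1)}\big[Q((z,x),\sigma y)\,\mathrm{He}_\ell(y)\big].
\]
Then $|g_\ell|\le2$ and $|Q_\ell|\le1$. By~\eqref{eq:hermite}, the means of $Q$ under $\cD_{f_U}$ and $\cD_0$, conditioned on $z$, differ by
\[
\sum_{\ell\ge1}\lambda^\ell\,\E_x\big[Q_\ell(x)\,g_\ell(Ux)\big].
\]
The terms with $\ell>m$ sum to at most $4|\lambda|^{m+1}$. For $\ell\le m$, Corollary~\ref{cor:planar}(b) shows that the part of $g_\ell$ of degree at most $m$ has norm at most $7(m+1)(2/\kappa)^m$. Let $g_\ell^>$ be the remaining part.

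Consider any $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\ge d^m$. By Lemma~\ref{lem:corr}, the Gram matrix of the functions $g_\ell^>(Ux)$, for $U\in\mathcal U'$, has norm at most $4+4|\mathcal U'|(2d^{-1/4})^{m+1}$. Hence
\[
\frac1{|\mathcal U'|}\sum_{U\in\mathcal U'}\big(\E_x[Q_\ell(x)\,g_\ell^>(Ux)]\big)^2\le4d^{-m}+4(2d^{-1/4})^{m+1}.
\]
Apply Cauchy--Schwarz, sum over $\ell$, and integrate over $z$. The event $|z|>d^{1/10}$ has probability at most $2e^{-d^{1/5}/2}\le d^{-m}$. We find that the average of $\Delta_{f_U}(Q)$ over $\mathcal U'$ is at most $\tau=d^{-m/10}$.

It follows that fewer than $d^m$ matrices $U\in\mathcal U$ have $\Delta_{f_U}(Q)>\tau$. Now apply Fact~\ref{fact:test} to a uniform $U\in\mathcal U$, with $\beta=d^m2^{-d^{1/3}}$.
\end{proof}

\section{Lower Bound for All Algorithms}\label{sec:lwe}

Theorem~\ref{thm:main} will follow from a pseudorandomness statement.

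\begin{theorem}\label{thm:prf}
There is a polynomial $P$ such that the following holds for large $n$, for $B\le n^{O(1)}$ and for $\sigma=2^{-B}$. There are a random network $f\in\cC_{BP(n)}$ on $\R^{2n+1}$ and a null distribution $\cD_0$ of level $1/P(n)$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item If a circuit of size $T$ distinguishes examples of $\cD_f$ from examples of $\cD_0$ with advantage $\beta$, then a circuit of size $\poly(T,n,B)$ solves LWE with advantage $\beta/(BP(n))-T2^{-\Omega(n)}$.
\item Every query $Q$ satisfies $\E_f\,\Delta_f(Q)\le2^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

For $s\in\{\pm1\}^n$, a frequency $\omega\ge\sqrt n$ and a phase $\theta$, define the \emph{wave} $\mathcal W_s(\omega,\theta)$ to be the distribution on $\R^n$ with density proportional to
\[
\gamma_n(x)\big(1+\tfrac1{10}\cos(\omega\ip{s}{x}+\theta)\big).
\]
The normalizing constant is $1\pm2^{-\Omega(n)}$. LWE enters only through the next lemma, which adapts the reductions of~\cite{BRST21,GVV22}. Its proof is in Appendix~\ref{app}.

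\begin{lemma}\label{lem:wave}
There is an efficient procedure that takes $\omega\ge\sqrt n$, a phase $\theta$, and $n$ samples in $\Z_q^n\times\Z_q$. On LWE samples with secret $s$, its output is close to $\mathcal W_s(\omega,\theta)$. On uniform samples, its output is close to $\cN(0,I_n)$.
\end{lemma}

From now on $m=3n$, $L=12n^4+1$ and $\Lambda=2n^2$. Call $z$ \emph{good} if $2^{-n}\le|z|\le n$. A Gaussian $z$ is good with probability $1-2^{-\Omega(n)}$. For good $z$ we write $\Gamma(t)=G(\Lambda t/|z|)$. We first show that each centered power of $\Gamma$ is a multiple of an average of high-frequency cosines.

\begin{lemma}\label{lem:highpass}
There is $W=\poly(n)$, with $W\ge2$, such that the following holds. Given a good $z$ and $1\le\ell\le m$, one can efficiently sample $(\xi,\theta)\in\R^2\times\R$ with $\|\xi\|\ge n$, such that for all $\|t\|\le n$,
\[
\big|\Gamma(t)^\ell-\mu_\ell-W^\ell\,\E\cos(\ip{\xi}{t}+\theta)\big|\le3W^\ell2^{-n}.
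\]
\end{lemma}
\begin{proof}
We use the identity
\[
\clip(r)=\frac2\pi\int_0^\infty\frac{\sin\omega}{\omega^2}\,\sin(\omega r)\,d\omega .
\]
Restricting the integral to $[2^{-6n},2^{6n}]$ changes it by at most $2^{-6n}(1+|r|)$. On this range $\int|\sin\omega|\,\omega^{-2}d\omega=O(n)$. By Theorem~\ref{thm:planar}(i), $\Gamma$ is a combination of clips whose coefficients and offsets are $\poly(n)$ and whose slopes are at most $2^{2n}$. Applying the identity to each clip gives a function
\[
\tilde\Gamma(t)=W\,\E\cos(\ip{\xi}{t}+\theta)
\qquad\text{with}\qquad
|\tilde\Gamma(t)-\Gamma(t)|\le2^{-3n}(1+\|t\|)\quad\text{for all }t .
\]
Here $W=\poly(n)$ and $(\xi,\theta)$ is efficiently samplable. Signs are absorbed in $\theta$. A uniform phase contributes zero, so by mixing one in we may take the same $W\ge2$ for all good $z$.

Since $\cos a\cos b$ is the average of $\cos(a+b)$ and $\cos(a-b)$, adding $\ell$ independent pairs with independent random signs gives a pair with $\tilde\Gamma(t)^\ell=W^\ell\,\E\cos(\ip{\xi}{t}+\theta)$.

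Next we remove the low frequencies. Let $\mathsf A$ be convolution with $\cN(0,n^{-2}I_2)$. The operator $(I-\mathsf A)^n$ multiplies a cosine of frequency $\xi$ by $(1-e^{-\|\xi\|^2/(2n^2)})^n$. This factor lies in $[0,1]$, and it is at most $2^{-n}$ if $\|\xi\|<n$. If $\|\xi\|\ge n$, keep the sampled pair with probability equal to this factor. In all other cases output $\xi=(n,0)$ with a uniform phase. For the resulting pair, $W^\ell\,\E\cos(\ip{\xi}{t}+\theta)$ is within $W^\ell2^{-n}$ of $(I-\mathsf A)^n\tilde\Gamma^\ell(t)$.

Let $\|t\|\le n$. Replacing $\tilde\Gamma$ by $\Gamma$ changes the last expression by at most $2^n\cdot\ell W^{\ell-1}2^{-3n}(2+n)\le W^\ell2^{-n}$. Finally,
\[
(I-\mathsf A)^n\Gamma^\ell=\Gamma^\ell-\mu_\ell+\sum_{j=1}^n(-1)^j\binom nj\big(\mathsf A^j\Gamma^\ell-\mu_\ell\big).
\]
The value $\mathsf A^j\Gamma^\ell(t)$ is the mean of $G^\ell$ under $\cN(u_0,\kappa^2I)$, where $u_0=\Lambda t/|z|$ and $\kappa=\Lambda\sqrt j/(n|z|)$. We have $\kappa\ge2$ and $\|u_0\|\le n^2\kappa$. So Corollary~\ref{cor:planar}(c) bounds the sum by $2^n\cdot6\cdot2^{-3n}\le2^{-n}$.
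\end{proof}

We write an input as $(z,X)$ with $X\in\R^{2\times n}$. For a secret $s$, the hidden projection is $t=Xs/\sqrt n$, which has law $\cN(0,I_2)$. The next lemma compares one small copy of $\Gamma$ with an independent copy of $V$.

\begin{lemma}[Replacing one copy]\label{lem:one}
Let $z$ be good and $|a|\le1/(100nW)$. There is an efficient sampler, which does not know $s$ and requests at most one draw from a wave, with the following behavior. If the request is answered from $\mathcal W_s$, its output is close to $(X,\,a\Gamma(Xs/\sqrt n)+g)$. If it is answered from $\cN(0,I_n)$, its output is distributed as $(X,\,aV+g)$. Here $X$ and $g$ are standard Gaussian, and $X,g,V$ are independent.
\end{lemma}
\begin{proof}
Let $p_0$ be the density of $aV+g$. Since $V$ is symmetric, $p_0\ge e^{-a^2/2}\gamma_1\ge\gamma_1/2$. By~\eqref{eq:hermite}, the density of the first target law with respect to the second is
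\begin{equation}\label{eq:ratio}
1+\sum_{\ell\ge1}\lambda_\ell(y)\big(\Gamma(t)^\ell-\mu_\ell\big),
\qquad
\lambda_\ell(y)=\frac{a^\ell\,\mathrm{He}_\ell(y)\,\gamma_1(y)}{\ell!\,p_0(y)} .
\end{equation}
For $|y|\le n$, the second part of~\eqref{eq:hermite} gives
\begin{equation}\label{eq:mass}
\sum_{\ell\ge1}|\lambda_\ell(y)|\,W^\ell\le2\big(e^{n|a|W+(aW)^2/2}-1\big)\le\frac1{10}.
\end{equation}
The sampler works as follows.
\begin{enumerate}[nosep]
\item Draw $y$ from $p_0$. If $|y|\le n$, select at most one index $\ell\in\{1,\dots,m\}$, choosing $\ell$ with probability $10|\lambda_\ell(y)|W^\ell$. If no index is selected, output $(X,y)$ with a fresh Gaussian $X$.
\item Draw $(\xi,\theta)$ from Lemma~\ref{lem:highpass}. If $\lambda_\ell(y)<0$, add $\pi$ to $\theta$.
\item Request $x$ from the wave with frequency $\|\xi\|/\sqrt n$ and phase $\theta$.
\item Let $e=\xi/\|\xi\|$, and let $e'$ be a unit vector orthogonal to $e$. Draw $x'\sim\cN(0,I_n)$, and output $(X,y)$ with $X=e\,x^{\top}+e'x'^{\top}$.
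\end{enumerate}
If $x$ is Gaussian, then $X$ is Gaussian and independent of $y$, as required.

Suppose that $x$ comes from $\mathcal W_s$. We have $\ip{\xi}{t}=\|\xi\|\ip{s}{x}/\sqrt n$. So for $|y|\le n$, up to the normalizing constants of the waves, the output has density
\[
1+\sum_{\ell=1}^m\lambda_\ell(y)\,W^\ell\,\E\cos(\ip{\xi}{t}+\theta)
\]
with respect to the second target law. Here $(\xi,\theta)$ is the pair given by Lemma~\ref{lem:highpass} for the index $\ell$. By that lemma and~\eqref{eq:mass}, this differs from~\eqref{eq:ratio} by $O(2^{-n})+O(W^{-m})$ whenever $|y|\le n$ and $\|t\|\le n$. The first target law gives the complement of this event probability $2^{-\Omega(n)}$.
\end{proof}

To remove the noise, we track how much smoothing the replaced copies supply. Say that a random variable $A$ \emph{contains} $A'$ if $A$ is close to $A'+A''$ for some independent and efficiently samplable $A''$. This relation is transitive, and it respects scaling and independent sums. We use these rules only polynomially many times, so the errors remain $2^{-\Omega(n)}$. The following elementary lemma is proved in Appendix~\ref{app}.

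\begin{lemma}\label{lem:contain}
Let $J$ be a multiple of $4$ with $n\le J\le\poly(n)$. Let $I_J$ be the sum of $J$ independent uniform variables on $[-1,1]$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $\cN(0,4J)$ contains $I_J$.
\item $I_J$ contains $\cN(0,J/(4n))$.
\item The sum of $JK$ independent copies of $V$ contains $v_K$ times a sum of $J$ independent uniform signs.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prf}]
Choose $J=\poly(n)$ as in Lemma~\ref{lem:contain}, so large that $a=2\sqrt{n/J}/v_K$ is at most $1/(100nW)$. Draw independent uniform secrets $s_{b,j}\in\{\pm1\}^n$, and set
\[
f(z,X)=\frac1{P(n)}\sum_{b=0}^{B-1}2^{-b}\sum_{j=1}^{JK}F_\Lambda\big(z,\,Xs_{b,j}/\sqrt n\big).
\]
Each copy of $F_\Lambda$ equals $z\,\Gamma(Xs_{b,j}/\sqrt n)$. Define $\cD_0$ by replacing every copy with $zV_{b,j}$, where the $V_{b,j}$ are independent copies of $V$, drawn afresh for each example. Take the polynomial $P$ large enough, independently of $B$. Then $f\in\cC_{BP(n)}$ by Corollary~\ref{cor:planar}(a), $\cD_0$ is a null distribution of level $1/P(n)$, and $P(n)\ge\max(JK,4n\sqrt J)$.

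We pass from $\cD_f$ to $\cD_0$ by replacing one copy at a time, in order of decreasing $b$. Fix a good $z$, and multiply the label by $P(n)/z$. While level $b$ is being processed, the rescaled label includes the summand
\[
R_b=\frac{P(n)}{z}\,\zeta+\sum_{b'>b}2^{-b'}\sum_jV_{b',j},
\]
which is independent of $X$ and of the other summands.

We claim that $R_b$ contains $2^{-b}v_KI_J$. For $b=B-1$, the variable $R_b$ is Gaussian with standard deviation at least $P(n)2^{-B}/n\ge2^{-b}\cdot2\sqrt J$, so Lemma~\ref{lem:contain}(a) applies. For the inductive step, write $R_{b-1}=R_b+2^{-b}\sum_jV_{b,j}$. By Lemma~\ref{lem:contain}(c), this contains $2^{-b}v_K$ times the sum of $I_J$ and $J$ independent signs. A uniform variable on $[-1,1]$ plus an independent sign is uniform on $[-2,2]$. So this sum has the law of $2I_J$, which proves the claim.

By Lemma~\ref{lem:contain}(b) and the choice of $a$, it follows that $R_b$ contains $(2^{-b}/a)\,g$ for a standard Gaussian $g$.

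Now consider the step that replaces copy $(b,j)$. Given all secrets other than $s=s_{b,j}$, we produce an example as follows. Draw $z$, and output anything if it is not good. Run the sampler of Lemma~\ref{lem:one}, and multiply its label by $2^{-b}/a$. Add the rest of $R_b$, the copies at level $b$ that are already replaced, and the other unreplaced copies evaluated at $X$. Finally multiply by $z/P(n)$. If the request is answered from $\mathcal W_s$, the result is close to the distribution before the step. If it is answered from $\cN(0,I_n)$, the result is close to the distribution after the step.

(a) There are at most $BP(n)$ steps, so the circuit has advantage at least $\beta/(BP(n))$ at one of them. Draw the other secrets, produce each example as above, and answer the requests by Lemma~\ref{lem:wave}. The statistical error over at most $T$ examples is $T2^{-\Omega(n)}$.

(b) It suffices to bound the expected change of $\E[Q]$ in one step. Fix the other secrets and all randomness except the answer $x$ to the request. The frequency $\omega\ge\sqrt n$ and the phase $\theta$ are then fixed, and the value of $Q$ is a function $\tilde Q(x)\in[-1,1]$ that does not depend on $s$. Its mean changes by at most $|\E[\tilde Q(x)e^{i\omega\ip{s}{x}}]|+2^{-\Omega(n)}$, where $x$ is Gaussian. The Gram matrix of the $2^n$ functions $e^{i\omega\ip{s}{x}}$ has entries $e^{-\omega^2\|s-s'\|^2/2}$, so its row sums are $(1+e^{-2\omega^2})^n\le2$. Hence
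\[
\E_s\big|\E[\tilde Q(x)e^{i\omega\ip{s}{x}}]\big|^2\le2\cdot2^{-n},
\]
and the claim follows by averaging over the fixed randomness.
\end{proof}

One more observation handles rounded labels. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:round}
Let $f$ be a bias-free network on $\R^{2n+1}$, and let $\sigma\le2^{-b-n}$. With probability $1-2^{-\Omega(n)}$, the numbers $f(x)$ and $f(x)+\zeta$ have the same nearest multiple of $2^{-b}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lfloor k^{c_1}\rfloor$, with $c_1>0$ so small that $P(n)\le k^\eta/3$, $2n+1\le k^\eta$ and $n\le k^{1-\eta}$. Apply Theorem~\ref{thm:prf} with $B=\lceil k^{1-\eta}\rceil+n$. Then $BP(n)\le k$ and $\eps\le1/P(n)$.

A learner as in Theorem~\ref{thm:main} yields a learner for this family. We append $d-2n-1$ independent Gaussian coordinates to each input. We then either add noise to reach the level $2^{-k^{1-\eta}}$, or round the label and use Lemma~\ref{lem:round}. These operations can also be applied inside a statistical query.

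By Theorem~\ref{thm:prf}(b) and Markov's inequality, Fact~\ref{fact:test} applies in dimension $2n+1$, with error $1/P(n)$ and $\tau=\beta=2^{-\Omega(n)}$. Its first conclusion gives (c). By its second conclusion and Theorem~\ref{thm:prf}(a), a learner with time $T=2^{o(n)}$ gives a circuit of size $\poly(T,k)$ that solves LWE with advantage $\Omega(1/k)$. Since $k=\poly(n)$, this proves (a), and it proves (b) for any $c<c_0c_1$.
\end{proof}

\begin{remark}
With the larger noise $\sigma=\sqrt\eps$, a single copy $f=4\eps F_\Lambda(z,Xs/\sqrt n)$ suffices. Indeed, if $c_1$ is small enough, Lemma~\ref{lem:one} applies directly with $a=4\sqrt\eps\,z$. At this noise level, parts (a)--(c) of Theorem~\ref{thm:main} therefore hold for networks that depend on three directions.
\end{remark}

\section{Conclusions and Future Directions}

We have shown that bias-free one-hidden-layer ReLU networks of bounded weight are hard to learn under the Gaussian distribution. The separation between positive and signed coefficients thus holds for all efficient algorithms, assuming LWE.

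Three questions remain. First, what is the true exponent of the SQ complexity in Theorem~\ref{thm:sq}? It lies between $k^{1/3}$ and $k$. Second, can that theorem be proved for all algorithms when $k$ grows arbitrarily slowly? Third, does $\cC_k$ remain hard when the labels are exact real numbers? Lattice reduction can exploit unlimited precision in related problems~\cite{SZB21}, so the answer may differ from the one here.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:test}]
Every $f\in\cC_k$ satisfies $|f(x)|\le\|x\|$. So truncating a hypothesis to $|h(x)|\le\|x\|$ does not increase its error, and we assume that this has been done. By Gaussian tail bounds, under both $\cD_f$ and $\cD_0$, the means of $y^2$ and $y\,h(x)$ are within $2^{-\Omega(d)}$ of $d^2$ times the means of the queries
\[
Q_1=\clip(y^2/d^2),\qquad Q_2=\clip(y\,h(x)/d^2).
\]
For a randomized $h$, we average $Q_2$ over its randomness.

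If $\Delta_f(Q_1)\le\tau$, then $\|f\|_2^2\ge5\eps^2-d^2\tau-2^{-\Omega(d)}\ge4\eps^2$. If also $h$ has error at most $\eps$, then
\[
\E_{\cD_f}[y\,h(x)]\ge\|f\|_2(\|f\|_2-\eps)\ge2\eps^2,
\qquad\text{whereas}\qquad
\E_{\cD_0}[y\,h(x)]=0 .
\]
In particular $\Delta_f(Q_2)>\tau$.

For the SQ claim, let the oracle return the mean under $\cD_0$ whenever that answer is valid. Fix the learner's coins, and consider its run on the answers from $\cD_0$. Its queries and its hypothesis do not depend on $f$. The learner can succeed on $f$ only if one of these queries, or $Q_1$, or $Q_2$, has $\Delta_f>\tau$. A learner with $M$ queries thus succeeds with probability at most $(M+2)\beta$.

For the second claim, run the learner and estimate $\E[y\,h(x)]$ to within $\eps^2/2$ from $\poly(d)$ fresh examples, with failure probability $1/100$. Accept if the estimate exceeds $\eps^2$. The advantage is at least $2/3-3/100$.
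\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Accept a sample $(a,b)$ with probability $\frac12(1+\cos(2\pi b/q+\theta))$. In both cases $b$ is uniform, so one of the $n$ samples is accepted except with probability $2^{-n}$. Take the first accepted sample. In the uniform case $a$ is uniform. In the LWE case $a$ has mass function
\[
q^{-n}\big(1+\alpha\cos(2\pi\ip{a}{s}/q+\theta)\big),\qquad\alpha=\E\cos(2\pi e/q)\ge\tfrac12 .
\]

Let $u=2\pi a/q+u'\bmod2\pi$, where the coordinates of $u'$ are independent and have the Fej\'er density with Fourier coefficients $\max\{0,1-|j|/(q-1)\}$. The Fourier coefficients of the law of $2\pi a/q$ are supported on the vectors congruent to $0$ or $\pm s$ modulo $q$. Among these, only $0$ and $\pm s$ have all coordinates below $q-1$ in absolute value. Hence, in the LWE case, the density of $u$ with respect to the uniform measure is exactly
\[
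1+\alpha'\cos(\ip{s}{u}+\theta),\qquad\alpha'=\alpha\Big(1-\frac1{q-1}\Big)^n\ge\frac14 .
\]
With probability $1-1/(10\alpha')$, replace $u$ by a uniform point. This changes $\alpha'$ to $1/10$. In the uniform case $u$ is uniform throughout.

Output $x\sim\cN(0,I_n)$ conditioned on $\omega x\equiv u\pmod{2\pi}$. This requires only one-dimensional discrete Gaussian sampling. The density of $x$ is $\gamma_n(x)\,p(\omega x)/p_*(\omega x)$, where $p$ is the density of $u$, and $p_*$ is the density of $\omega x\bmod 2\pi$ for Gaussian $x$. By Poisson summation,
\[
p_*(u)=\prod_{l=1}^n\sum_{j\in\Z}e^{-\omega^2j^2/2}e^{iju_l}=1\pm O(ne^{-n/2}),
\]
which proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contain}]
Suppose that $M$ independent summands have a common law that dominates $\alpha\pi$, for a distribution $\pi$ and with $\alpha M=\Omega(n)$. Each summand can be generated by drawing from $\pi$ with probability $\alpha$, and from the residual law otherwise. By a Chernoff bound, at least $\frac23\alpha M$ summands come from $\pi$, except with probability $2^{-\Omega(n)}$. For any fixed $M'\le\frac23\alpha M$, the first $M'$ of these are independent of the remaining summands. So the sum contains a sum of $M'$ independent draws from $\pi$.

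For (a), the law $\cN(0,1)$ dominates $0.48$ times the uniform law on $[-1,1]$. Take $M=4J$ and $M'=J$.

For (b), let $\pi$ be the law of $U/2+g/\sqrt n$ conditioned to lie in $[-1,1]$, where $U$ is uniform on $[-1,1]$ and $g$ is standard Gaussian. The conditioning removes mass at most $2e^{-n/8}$, so $\pi$ has density at most $5/4$. The uniform law on $[-1,1]$ therefore dominates $0.4\,\pi$. Take $M=J$ and $M'=J/4$, and then drop the conditioning. The Gaussian terms have total variance $J/(4n)$.

For (c), the law of $V$ dominates $2/K$ times the uniform law on $\{\pm v_K\}$. Take $M=JK$ and $M'=J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\delta=2^{-b}$. Except with probability $2^{-\Omega(n)}$, we have $\|x\|\le n$ and $|\zeta|\le n2^{-n}\delta$. Condition on the direction of $x$. By homogeneity $f(x)=\alpha\|x\|$ for a constant $\alpha$. If $|\alpha|\le\delta/(4n)$, both numbers round to zero.

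Otherwise $f(x)$ has a unimodal density bounded by $4n/\delta$, since the density of $\|x\|$ is unimodal and at most one. The sum of such a density over any translate of $\delta\Z$ is at most $(1+4n)/\delta$. So $f(x)$ lies within $n2^{-n}\delta$ of a rounding boundary with probability $O(n^22^{-n})$.
\end{proof}

\end{document}
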